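# A nearly tight conditional lower bound for two-stage stochastic set multicover when known demands are easy to cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takazawa gave an $H(\Delta)$-approximation algorithm for the two-stage stochastic set multicover problem with simple recourse, where $\Delta$ is the largest set size and $H$ is the harmonic function. The matching lower bound is inherited from deterministic set cover, so it leaves room for improvement where known demands are easy to cover. We construct a class of weighted set systems on which set multicover has a polynomial-time approximation scheme for all demand vectors. On this class, the stochastic problem has no $(\ln\Delta+\ln\ln m)^{1-\varepsilon}$-approximation for any $\varepsilon>0$, unless W[1] has randomized fixed-parameter algorithms. Here $m$ is the number of sets, the costs are part of the set system, and sets may be used any number of times. The exponent is optimal: on every class, any $\alpha$-approximation for set multicover yields a randomized $(\alpha+O(\ln\alpha+\ln\ln m))$-approximation for the stochastic problem.

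Keywords: set multicover problem, stochastic programming, hardness of approximation, prize-collecting set cover

## 1. Introduction

A weighted set system $(U,\mathcal S,c)$ consists of a ground set $U$, a family $\mathcal S$ of $m$ sets whose union is $U$, and positive rational costs $c(S)$. For a vector $\boldsymbol x$ indexed by $\mathcal S$, write $c(\boldsymbol x)=\sum_S c(S)x_S$ and $X_e=\sum_{S\ni e}x_S$. Given demands $r\in\mathbb Z_+^U$, the set multicover problem (SMC) is

$$\min\{c(\boldsymbol x)\mid X_e\ge r_e\ \ \forall e\in U,\ \ \boldsymbol x\in\mathbb Z_+^{\mathcal S}\}.\tag{1}$$

In its two-stage version with simple recourse (Stochastic SMC), the sets are bought before the demands are known. Scenario $\omega$ from a finite list $\Omega$ has probability $p_\omega$ and demands $r_{e,\omega}\in\mathbb Z_+$. Each missing unit at $e$ costs $\pi_e$. The task is to minimize

$$F(\boldsymbol x)=c(\boldsymbol x)+\sum_{e\in U}\pi_e\sum_{\omega\in\Omega}p_\omega\,(r_{e,\omega}-X_e)^+\tag{2}$$

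over $\boldsymbol x\in\mathbb Z_+^{\mathcal S}$. We impose no upper bounds on the variables.

Takazawa [1] studied this problem as a model of shift scheduling in crowdsourced delivery. There the weighted set system describes the shifts and their salaries, and only the demand is uncertain. Accordingly, by an algorithm for SMC *on a class* of weighted set systems, we mean one that handles every system in the class with every demand vector.

The algorithm of [1] has ratio $H(\Delta)=1+\frac12+\dots+\frac1\Delta$, where $\Delta=\max_S|S|$. This equals Dobson's ratio for SMC [2]. Its leading term is optimal, because Trevisan [3], building on Feige [4], showed that set cover is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$. However, that lower bound uses systems on which (1) is already hard. It does not say whether $H(\Delta)$ can be improved on a class with a much better algorithm for (1).

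Such improvements are known when the algorithm has additional properties. An algorithm is *LP-based* if its ratio holds against the natural LP relaxation, as Lemma 1 of [1] requires. Threshold rounding, due to Bienstock et al. [5], turns an LP-based ratio $\alpha$ for (1) into the ratio $\alpha+1$ for (2); see Section 4. The general reductions for two-stage problems by Shmoys and Swamy [6] and by Gupta et al. [7] need an LP-based guarantee and strict cost shares, respectively. On the negative side, Könemann et al. [8] showed that penalties raise the integrality gap of Steiner forest from $2$ to at least $9/4$.

In this paper, we determine, up to a lower-order factor, what an arbitrary approximation algorithm for (1) implies for (2).

- Theorem 1 gives a class on which SMC has a polynomial-time approximation scheme (PTAS), but Stochastic SMC has no $(\ln\Delta+\ln\ln m)^{1-\varepsilon}$-approximation unless W[1] has randomized fixed-parameter algorithms. Two scenarios with demands in $\{0,1\}$ suffice. The bound also holds for prize-collecting set cover [9], which is the case of one scenario with unit demands.
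- Theorem 2 shows that any $\alpha$-approximation for SMC on a class gives expected ratio $\alpha+O(\ln\alpha+\ln\ln m)$ for Stochastic SMC on that class.

The closest reductions to ours are those of Lin and Zheng [10] and Guruswami and Ren [11], who proved near-logarithmic W[1]-hardness for parameterized set cover. Like them, we hash a parameterized problem into many small tests. Their aim is to make covering hard, whereas we must keep it easy for every demand vector. Theorem 2 combines demand sampling, as in [7], with the counting argument known as Occam's razor [12].

## 2. Lower bound

Let $G$ be a graph whose $N$ vertices are partitioned into $V_1,\dots,V_k$. By a *clique* we always mean a clique with one vertex in each part. Deciding whether one exists is W[1]-complete [13], so our assumption can be stated as follows.

**Hypothesis.** *No bounded-error randomized algorithm decides whether $G$ has a clique in time $f(k)N^{O(1)}$, for any computable $f$.*

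We first explain the idea. A clique will give a cheap solution that misses a tiny part of $U$, and the location of this part depends on the clique. Linear penalties make the missed part negligible. With known demands there are two possibilities. If the demands avoid the missed part, they reveal the clique. If they do not, a very concave price makes that part almost as expensive to cover as the whole demand, and the clique is of little use.

**Parameters.** Put

$$B=\left\lfloor\frac{\ln\ln N}{(\ln\ln\ln N)^6}\right\rfloor,\quad L=\lceil\log_2B\rceil,\quad \ell=L^2B,\quad \beta=\frac1{3L\ell},\quad \eta=2^{-5\ell}(2\ell^2)^{-3L\ell}.$$

Let $t$ be the least power of two with $t\ge\eta^{-10}$, and let $d=\lceil\log_2N\rceil$. We assume that $N$ is sufficiently large and that $3\le k\le L$. For $k\ge3$, this is achieved by adding a number of isolated vertices that depends only on $k$.

**Hash functions.** We use maps $h_1,\dots,h_J$ from the vertices to $[t]=\{1,\dots,t\}$, with $J\le4t^2d^2$, such that

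$$\text{any two distinct vertices collide under at most }2J/t\text{ of the maps.}\tag{3}$$

To obtain them, take a field $\mathbb F$ of characteristic two with $td\le|\mathbb F|<2td$. Identify the vertices with distinct polynomials of degree less than $d$. For each $(\xi,\xi')\in\mathbb F^2$, map $v$ to the first $\log_2t$ binary coordinates of $\xi'v(\xi)$. Two polynomials agree at a random $\xi$ with probability at most $1/t$. If they disagree there, they collide with probability $1/t$.

**Bits.** Let $Q$ consist of the following names of bits:

- a *test bit* $(a,b,g;\,y',y'',y''')$ for all $a,b,g\in[k]$ with $a<b$ and all $y',y'',y'''\in[t]$;
- $\ell$ *noise bits* $(y;1),\dots,(y;\ell)$ for each $y\in[t]^k$.

The *values* of a test bit are $y',y'',y'''$. The values of a noise bit are the entries of $y$. The *test bits of* $y\in[t]^k$ are all bits of the form $(a,b,g;\,y_a,y_b,y_g)$.

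For $I\subseteq Q$ and $w\in\{0,1\}^Q$, let $\chi_I(w)=(-1)^{\sum_{q\in I}w_q}$. By Alon et al. [14], one can construct, in time polynomial in $|Q|/\eta$, a multiset $W$ of $O(|Q|^2/\eta^4)$ vectors such that

$$\left|\mathbb E_{w\in W}\,\chi_I(w)\right|\le\eta^2/8\qquad\text{for all }I\ne\emptyset.\tag{4}$$

Expanding in the functions $\chi_I$ shows that an event fixing $s$ bits has probability within $\eta^2$ of $2^{-s}$.

**The set system.** Let $\mathcal D$ be the family of $B$-element subsets of $[LB]$. The ground set is the union of the *blocks*

$$U_j=\{j\}\times\mathcal D\times W\qquad(j\in[J]).$$

We write $\mu$ for the uniform probability measure on a block. There are four kinds of sets.

1. *Global sets*, of cost $J$. Let $u\in V_a$ and $v\in V_b$ be adjacent, with $a<b$, and let $v'\in V_g$ be any vertex. The bit of $S_{u,v,v'}$ in block $j$ is $(a,b,g;\,h_j(u),h_j(v),h_j(v'))$. The set contains $(j,D,w)$ exactly when this bit equals $1$ in $w$.
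2. *Patches*, of cost $1$. For $j\in[J]$ and $y\in[t]^k$, the set $P_{j,y}$ consists of the elements $(j,D,w)$ in which all test bits of $y$ equal $0$ and some noise bit of $y$ equals $1$. These test and noise bits are the bits of the patch.
3. *Fillers*, of cost $1$. For $j\in[J]$ and $i\in[LB]$, the filler with index $i$ is $\{(j,D,w)\mid i\notin D\}$.
4. *Plain sets*. Every nonempty $T\subseteq U_j$ is available at cost $B\mu(T)^\beta$.

Sets of the last three kinds are called *local*. Listing a set twice with different costs does not affect either problem. To make the input rational, we round the costs of plain sets up by a factor of at most $1+1/L$. This preserves Lemma 2 and changes the ratio in Section 3 by at most that factor, so we calculate with the unrounded costs.

We have $\ln t=O(BL^4)$ and $|Q|\le k^3t^3+\ell t^k$. Since $BL^5=o(\ln\ln N)$, it follows that

$$t,\ |Q|,\ |U_j|\le(\ln N)^{o(1)},\qquad \Delta\le|U|\le(\ln N)^{2+o(1)},\qquad m\le N^4.\tag{5}$$

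In particular, the construction takes polynomial time. Let $\mathcal C$ be the class of systems obtained from graphs with *at most one clique*, each given together with its graph.

**The scenarios.** All demands equal $1$ with probability $1/|U|$, and otherwise all equal $0$. Every penalty is $2^\ell J$. Thus, leaving $T\subseteq U_j$ uncovered has expected penalty $2^\ell\mu(T)$.

Each penalty exceeds every set cost, so either scenario on its own is just an instance of SMC. The same objective also arises from one scenario with unit demands and penalties $2^\ell/|U_j|$.

The following lemma is used both for the hardness and for the PTAS. Fix a block $j$ and a set $\Lambda\subseteq[t]$. Call a bit *listed* if all its values lie in $\Lambda$. Call a global set or a patch listed if all its bits in block $j$ are listed.

**Lemma 1.** *Suppose that $G$ has $\kappa\in\{0,1\}$ cliques. Let $\mathcal G$ be a family of global sets such that $h_j$ is injective on their vertices, and let $\mathcal P$ be a family of patches of block $j$. One can fix at most $|\mathcal G|+|\mathcal P|+\kappa\ell$ unlisted bits of these sets so that no element of $U_j$ agreeing with the fixed bits lies in an unlisted member of $\mathcal G\cup\mathcal P$.*

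*Proof.* Set the bit of each unlisted member of $\mathcal G$ to $0$.

Let $P_{j,y}\in\mathcal P$ be unlisted, and choose $g$ with $y_g\notin\Lambda$. Then the bits $(a,b,g;\,y_a,y_b,y_g)$ are unlisted for all $a<b$. If one of them is not the bit of any member of $\mathcal G$, set it to $1$. This excludes the patch and conflicts with no other choice.

Otherwise, for all $a<b$, some $S_{u,v,v'}\in\mathcal G$ has $u\in V_a$, $v\in V_b$, $h_j(u)=y_a$ and $h_j(v)=y_b$. By injectivity, each $y_a$ comes from a single vertex $v_a\in V_a$ occurring in $\mathcal G$. These vertices are pairwise adjacent. Hence $\kappa=1$ and $y$ is the image of the unique clique. For this one patch, set all $\ell$ noise bits to $0$. □

**Lemma 2.** *If $G$ has a clique, then $\min F\le k^3J$. If it has none, then $\min F\ge BJ/4$.*

*Proof.* Let $v_1,\dots,v_k$ be a clique. Buy the $k\binom k2$ sets $S_{v_a,v_b,v_g}$. In each block, buy the patch with $y=(h_j(v_1),\dots,h_j(v_k))$. An element is uncovered only if all noise bits of $y$ vanish, so the penalty per block is at most $2^\ell(2^{-\ell}+\eta^2)\le2$. The objective value is at most $(k\binom k2+3)J\le k^3J$.

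Now suppose that there is no clique and that $F(\boldsymbol x)<BJ/4$. Then $\boldsymbol x$ uses fewer than $B/4$ global sets. By (3), at least half of the maps $h_j$ are injective on their vertices. Also, fewer than half of the blocks have local cost plus expected penalty at least $B/2$. Hence some block $j$ has an injective map and local cost plus expected penalty less than $B/2$.

In this block, $\boldsymbol x$ uses fewer than $B/2$ patches and fillers. Choose $D\in\mathcal D$ containing the indices of the fillers. Lemma 1 with $\Lambda=\emptyset$ fixes at most $B$ bits. Thus, the set $Z\subseteq U_j$ missed by all global sets, patches and fillers of $\boldsymbol x$ satisfies

$$\mu(Z)\ge2^{-LB}(2^{-B}-\eta^2)\ge2B\cdot2^{-\ell}.$$

If at least half of $Z$ is uncovered, the expected penalty is at least $B$. Otherwise, by subadditivity of $s\mapsto s^\beta$, the plain sets cost at least $B2^{-\ell\beta}\ge B/2$. Both cases contradict the choice of $j$. □

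The next lemma is proved in Section 3.

**Lemma 3.** *SMC has a PTAS on $\mathcal C$.*

Combining Lemmas 2 and 3 gives the lower bound.

**Theorem 1.** *SMC has a PTAS on $\mathcal C$. Under the Hypothesis, for every $\varepsilon\in(0,1)$, no randomized polynomial-time algorithm for Stochastic SMC on $\mathcal C$ has expected ratio $(\ln\Delta+\ln\ln m)^{1-\varepsilon}$. This holds even for two scenarios with demands in $\{0,1\}$ and a uniform penalty that exceeds every set cost.*

*Proof.* We first isolate a clique, in the manner of Valiant and Vazirani [15]. For $a=1,\dots,k$ in turn, choose $i\in\{0,\dots,d\}$ uniformly. Retain each vertex of $V_a$ independently with probability $2^{-i}$, and delete the edges at the other vertices of $V_a$.

Suppose that $s\ge1$ vertices of $V_a$ lie in cliques before this step. With probability $1/(d+1)$ we have $s\le2^i<2s$. In that case, exactly one of the $s$ vertices is retained with probability $s2^{-i}(1-2^{-i})^{s-1}\ge1/6$. Therefore, if $G$ has a clique, exactly one survives with probability at least $(6d+6)^{-k}$.

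Suppose that an algorithm with the stated ratio exists. Run it, for its allowed time, on the instance built from the resulting graph. Accept if it returns a solution of value less than $BJ/4$. By Lemma 2, we never accept a graph without a clique.

If exactly one clique survives, the system belongs to $\mathcal C$. By (5), the ratio is $O((\ln\ln N)^{1-\varepsilon})$, whereas

$$\frac{B}{8k^3}\ge\frac{B}{8L^3}=(\ln\ln N)^{1-o(1)}.$$

For large $N$, Lemma 2 and Markov's inequality show that we then accept with probability at least $1/2$. Repeating the procedure $O((6d+6)^k)\le f(k)N$ times, for a suitable computable $f$, contradicts the Hypothesis. □

## 3. Proof of Lemma 3

Fix a system in $\mathcal C$ and arbitrary demands $r\in\mathbb Z_+^U$. We extract a short list of vertices from $r$ and show that global sets on other vertices are almost useless.

Call $I\subseteq Q$ *short* if its bits have at most $2k\ell$ distinct values in total. Call it *heavy in block $j$* if, for some $D\in\mathcal D$ and some integer $i$,

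$$\left|\mathbb E_{w\in W}\left[\mathbf 1\{r_{(j,D,w)}\ge i\}\,\chi_I(w)\right]\right|\ge\eta.$$

**Algorithm 1**

*Step 1:* For each $j$, let $\Lambda_j$ consist of all values of bits in short sets that are heavy in block $j$.

*Step 2:* Mark each vertex $v$ such that $h_j(v)\in\Lambda_j$ for at least $J/(6\ell^3)$ blocks.

*Step 3:* Try every multiset of fewer than $\ell$ global sets whose vertices are all marked. For each one, cover the remaining demand optimally by local sets. Output the cheapest solution found.

For Step 3 we use a result of Jansen and Rohwedder [16]. An integer program $\min\{c^\top x\mid Ax=b,\ x\ge0\text{ integral}\}$ with $s$ rows and matrix entries in $\{0,\pm1\}$ can be solved in time $2^{O(s\log s)}$ times a polynomial in the input length.

**Lemma 4.** *Algorithm 1 runs in polynomial time.*

*Proof.* Steps 1 and 2 can be done by enumeration. Indeed, $2^{|Q|}=N^{o(1)}$ by (5), and for fixed $j$ and $D$ there are at most $|W|+1$ level sets $\{w\mid r_{(j,D,w)}\ge i\}$.

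We next bound $|\Lambda_j|$. Let $R\subseteq W$, and suppose that $s$ distinct sets $I$ satisfy $|\mathbb E_W[\mathbf 1_R\chi_I]|\ge\eta/2$. With suitable signs, the Cauchy–Schwarz inequality and (4) give

$$(s\eta/2)^2\le\mathbb E_W\Big(\sum_I\pm\chi_I\Big)^2\le s+s^2\eta^2/8.$$

Hence $s\le8/\eta^2$.

For fixed $j$ and $D$, the level sets form a chain. We can therefore choose at most $3/\eta$ of them so that each level set differs from a chosen one in at most an $\eta/2$ fraction of $W$. Every heavy set has correlation at least $\eta/2$ in absolute value with a chosen level set for some $D$. Thus

$$|\Lambda_j|\le2k\ell\cdot2^{LB}\cdot24\eta^{-3}\le\eta^{-4}.$$

Suppose that there are $\eta^{-5}$ marked vertices. In any block, the number of them mapped into $\Lambda_j$ is at most $|\Lambda_j|$ plus the number of colliding pairs among them. Averaging over the blocks and using (3), we get

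$$\frac{\eta^{-5}}{6\ell^3}\le\eta^{-4}+\frac{\eta^{-10}}t\le\eta^{-4}+1,$$

which is false. So fewer than $\eta^{-5}$ vertices are marked, and Step 3 tries at most $\eta^{-15\ell}=\exp(O(B^2L^6))=N^{o(1)}$ multisets.

For each multiset, the remaining problem separates into one integer program per block. Each has $|U_j|\le(\ln N)^{o(1)}$ rows and is solvable in polynomial time by [16]. □

We turn to the approximation ratio. Let $OPT$ be the optimal value of (1). The fillers allow us to bound the number of global sets and patches, however large the demands are.

**Lemma 5.** *There is a feasible solution $\boldsymbol x$ with $c(\boldsymbol x)\le(1+3/L)OPT$ that uses fewer than $\ell$ global sets, and fewer than $\ell$ patches in each block, counted with multiplicity.*

*Proof.* The $LB$ fillers of a block together cover each of its elements $(L-1)B$ times. For $s\ge\ell$, we can therefore cover the whole block $s$ times at cost

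$$LB\left\lceil\frac s{(L-1)B}\right\rceil\le\frac{Ls}{L-1}+LB\le\Big(1+\frac3L\Big)s.$$

If an optimal solution has $s\ge\ell$ patches in a block, replace them in this way. If it has $s\ge\ell$ global sets, which cost $sJ$, replace them by doing the same in every block. □

Fix such an $\boldsymbol x$, and consider the at most $3\ell$ vertices of its global sets. Call block $j$ *good* if $h_j$ is injective on these vertices and maps no unmarked one into $\Lambda_j$. By (3) and Step 2, the fraction of blocks that are not good is at most

$$\frac{9\ell^2}t+\frac{3\ell}{6\ell^3}\le\frac1{\ell^2}.\tag{6}$$

Fix a good block $j$, and use the word *listed* with $\Lambda=\Lambda_j$. Every listed global set of $\boldsymbol x$ then has only marked vertices. Define two vectors in $\mathbb Z_+^{U_j}$:

- $\rho$ is the demand left after using all fillers, global sets and patches of $\boldsymbol x$;
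- $\rho'$ is the demand left after using its fillers and only its listed global sets and patches.

By Lemma 5, $\rho'\le\rho+2\ell$.

**Lemma 6.** *For every integer $i\ge1$,*

$$\mu(\rho'\ge i)\le2^{3\ell}\big(\mu(\rho\ge i)+2^{5\ell}\eta\big).$$

*Proof.* Apply Lemma 1 to the global sets of $\boldsymbol x$ and its patches in block $j$. We obtain an event $K$ that fixes a set $C$ of at most $3\ell$ unlisted bits, and $\rho=\rho'$ on $K$. Its indicator has the expansion

$$\mathbf 1_K=2^{-|C|}\Big(1+\sum_{\emptyset\ne I\subseteq C}\pm\chi_I\Big).\tag{7}$$

Partition $\{0,1\}^Q$ into cells $A$ according to membership in the listed global sets and patches of $\boldsymbol x$ in this block. There are at most $2\ell$ such sets. Each $\mathbf 1_A$ is a linear combination of functions $\chi_{I'}$, where $I'$ consists of listed bits of these sets.

For a function on $\{0,1\}^Q$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients in the basis $(\chi_I)$. This norm is submultiplicative and equals $1$ on the indicator of a subcube. A global set is a subcube and a patch is a difference of two nested subcubes. Hence their indicators have norm at most $2$, and those of their complements have norm at most $3$. Therefore

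$$\sum_A\|\mathbf 1_A\|\le5^{2\ell}\le2^{5\ell}.\tag{8}$$

Let $I$ be a nonempty subset of $C$, and let $I'$ be as above. The set $I\cup I'$ has at most $3\ell+k\ell\le2k\ell$ values, so it is short. It contains an unlisted bit, so it is not heavy.

Now fix $D$. On a cell $A$, the sets used to define $\rho'$ give a constant coverage $s_A$. Put $R_A=\{w\in W\mid r_{(j,D,w)}\ge i+s_A\}$. Multiplying (7) by the expansion of $\mathbf 1_A$, and using that no $I\cup I'$ is heavy, gives

$$\Pr_W(R_A\cap A\cap K)\ge2^{-|C|}\Pr_W(R_A\cap A)-\eta\|\mathbf 1_A\|.$$

The sets $R_A\cap A$ partition the event $\rho'\ge i$, and $\rho\ge i$ holds on their intersections with $K$. Summing over $A$ and using (8), we obtain

$$\Pr_W(\rho\ge i)\ge2^{-3\ell}\Pr_W(\rho'\ge i)-2^{5\ell}\eta.$$

Averaging over $D$ proves the lemma. □

For $\sigma\in\mathbb Z_+^{U_j}$, the minimum cost of covering $\sigma$ by plain sets is

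$$\Psi(\sigma)=B\sum_{i\ge1}\mu(\sigma\ge i)^\beta.$$

To see this, note that $T\mapsto\mu(T)^\beta$ is monotone and submodular. Replacing two incomparable sets by their union and intersection preserves coverage and does not increase the cost. The process ends in a chain, whose $i$th largest member must contain $\{\sigma\ge i\}$.

**Lemma 7.** *In a good block, $\Psi(\rho')\le(1+3/L)\Psi(\rho)+1/L$.*

*Proof.* Put $a_i=\mu(\rho\ge i)^\beta$. The parameters satisfy $2^{3\ell\beta}=2^{1/L}\le1+1/L$ and $(2^{5\ell}\eta)^\beta=1/(2\ell^2)$. Lemma 6 therefore gives

$$\mu(\rho'\ge i)^\beta\le(1+1/L)a_i+1/\ell^2.$$

We use this for $i\le L\ell$. For $i>L\ell$ we use $\mu(\rho'\ge i)^\beta\le a_{i-2\ell}$, which follows from $\rho'\le\rho+2\ell$.

Only the terms $a_i$ with $L\ell-2\ell<i\le L\ell$ occur twice. Since $(a_i)$ is nonincreasing, their sum is at most $(2/L)\sum_ia_i$. The additive errors contribute $B\cdot L\ell/\ell^2=1/L$. □

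We can now finish the proof of Lemma 3. If $\boldsymbol x$ uses no global set, Algorithm 1 returns a solution of cost at most $c(\boldsymbol x)$. Otherwise $c(\boldsymbol x)\ge J$, and we modify $\boldsymbol x$ as follows.

- Delete every global set that has an unmarked vertex.
- In each good block, replace the plain sets by an optimal plain cover of $\rho'$.
- In every other block, add $\ell$ copies of $U_j$.

The result is feasible, because no deleted set is listed in a good block. By Lemma 7 and (6), its cost is at most

$$\Big(1+\frac3L\Big)c(\boldsymbol x)+\frac JL+\frac J{\ell^2}\cdot B\ell\le\Big(1+\frac5L\Big)c(\boldsymbol x).$$

Its global sets form one of the multisets tried in Step 3. By Lemma 5, Algorithm 1 has ratio $1+O(1/L)$.

Since $L\to\infty$ as $N\to\infty$, this ratio exceeds a given $1+\varepsilon$ on only finitely many systems of $\mathcal C$. On those systems, (1) has a bounded number of rows and is solved exactly by [16]. □

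## 4. Algorithm

In this section, we show that the dependence on $m$ in Theorem 1 is nearly optimal. The class of weighted set systems is now arbitrary, and $OPT$ denotes the optimal value of (2).

For $i\ge1$, let $\pi_{e,i}=\pi_e\sum_{\omega:\,r_{e,\omega}\ge i}p_\omega$. This is the expected penalty for missing the $i$th unit at $e$, and it is nonincreasing in $i$. For every real $\boldsymbol x\ge0$,

$$F(\boldsymbol x)=c(\boldsymbol x)+\sum_e\sum_{i\ge1}\pi_{e,i}\min\{1,(i-X_e)^+\}.\tag{9}$$

Let $\boldsymbol x^*$ minimize $F$ over real nonnegative vectors. It is found by solving the LP relaxation used in [1].

For comparison, we recall threshold rounding [5]. Put $\theta=\alpha/(\alpha+1)$. The vector $\boldsymbol x^*/\theta$ fractionally covers the demands $\lfloor X_e^*/\theta\rfloor$, so an LP-based $\alpha$-approximation covers them at cost at most $(\alpha+1)c(\boldsymbol x^*)$. Every missed unit $i$ has $i-X_e^*>1/(\alpha+1)$. By (9), the ratio is at most $\alpha+1$. Theorem 1 shows that, under the Hypothesis, no bound depending only on $\alpha$ holds for algorithms that are not LP-based.

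The following algorithm accepts any $\alpha$-approximation for SMC. Define

$$c_e=\min_{S\ni e}c(S),\qquad q_{e,i}=\min\{1,\pi_{e,i}/c_e\},\qquad \lambda=\lceil4+4\ln(1+4\alpha\ln(8m))\rceil.$$

**Algorithm 2**

*Step 1:* Draw independent demands $r_e\in\mathbb Z_+$ with $\Pr(r_e\ge i)=q_{e,i}$.

*Step 2:* Compute a cover $\boldsymbol y$ of $r$ by the $\alpha$-approximation algorithm.

*Step 3:* Independently of Steps 1 and 2 and of one another, round the numbers $\lambda x_S^*$ to adjacent integers $z_S$ with $\mathbb Ez_S=\lambda x_S^*$. Output $\boldsymbol y+\boldsymbol z$.

Each $r_e$ takes at most $|\Omega|+1$ values, so the running time is polynomial. We write $Y_e$ and $Z_e$ for the coverage of $e$ by $\boldsymbol y$ and $\boldsymbol z$.

**Lemma 8.** *We have $\mathbb E\,c(\boldsymbol y)\le\alpha\,OPT$ and $\mathbb E\sum_e\pi_{e,Y_e+1}\le4\alpha\ln(8m)\,OPT$.*

*Proof.* Take an optimal solution of (2), and cover each missing unit of $r$ by a cheapest set. Since $c_eq_{e,i}\le\pi_{e,i}$, the expected total cost is at most $OPT$. This proves the first bound.

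For an integer $s$, let $U^s=\{e\mid2^s\le c_e<2^{s+1}\}$. Let $\boldsymbol y^s$ be the part of $\boldsymbol y$ on sets of cost at least $2^s$. It determines $Y_e$ for all $e\in U^s$. For $\boldsymbol x\in\mathbb Z_+^{\mathcal S}$, put

$$a(\boldsymbol x)=\sum_{e\in U^s}q_{e,X_e+1},\qquad|\boldsymbol x|=\sum_Sx_S.$$

The event $\boldsymbol y^s=\boldsymbol x$ requires $r_e\le X_e$ throughout $U^s$, so its probability is at most $\exp(-a(\boldsymbol x))$. At most $m^b$ vectors have $|\boldsymbol x|=b$. Hence

$$\mathbb E\left[\exp(a(\boldsymbol y^s))\,(2m)^{-|\boldsymbol y^s|}\right]\le\sum_{\boldsymbol x}(2m)^{-|\boldsymbol x|}\le2.$$

Let $M=\mathbb E|\boldsymbol y^s|$. Jensen's inequality gives $\mathbb E\,a(\boldsymbol y^s)\le M\ln(2m)+\ln2$. We also have $M\ge1-\exp(-a(\boldsymbol 0))$. If $a(\boldsymbol 0)\ge1$, then $M\ge1/2$. If $a(\boldsymbol 0)<1$, then $a(\boldsymbol y^s)\le a(\boldsymbol 0)\le2M$. In both cases,

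$$\mathbb E\,a(\boldsymbol y^s)\le M\ln(8m).$$

Since $Y_e\ge r_e$, we have $q_{e,Y_e+1}<1$ with probability one. Thus $\pi_{e,Y_e+1}=c_eq_{e,Y_e+1}$, and summing over $s$ yields

$$\mathbb E\sum_e\pi_{e,Y_e+1}\le\ln(8m)\sum_s2^{s+1}\,\mathbb E|\boldsymbol y^s|\le4\ln(8m)\,\mathbb E\,c(\boldsymbol y).\qquad\square$$

**Theorem 2.** *If SMC has an $\alpha$-approximation algorithm on a class of weighted set systems, then Stochastic SMC has a randomized polynomial-time algorithm on that class with expected ratio $\alpha+\lambda+1=\alpha+O(\ln\alpha+\ln\ln m)$.*

*Proof.* The units with $i>X_e^*+1/2$ contribute at most twice their penalty in $F(\boldsymbol x^*)$, by (9). Together with the expected cost of $\boldsymbol z$, this is at most $\lambda F(\boldsymbol x^*)\le\lambda\,OPT$.

Every other unit has $X_e^*\ge i/2$. The variable $Z_e$ is a sum of independent $\{0,1\}$-valued variables and has mean $\lambda X_e^*$. Therefore

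$$\Pr(Z_e<i)\le\exp(i)\,\mathbb E\exp(-Z_e)\le\exp(i-\lambda X_e^*/2)\le(1+4\alpha\ln(8m))^{-i}.$$

The sum of the last expression over $i\ge1$ is $1/(4\alpha\ln(8m))$.

Such a unit is missed only if $i>Y_e$ and $Z_e<i$, and then $\pi_{e,i}\le\pi_{e,Y_e+1}$. By independence and Lemma 8, the expected penalty of these units is at most $OPT$. Adding $\mathbb E\,c(\boldsymbol y)\le\alpha\,OPT$ completes the proof. □

## 5. Conclusion

Unless W[1] has randomized fixed-parameter algorithms, the ratio $H(\Delta)$ for Stochastic SMC cannot be improved to $(\ln\Delta)^{1-\varepsilon}$, even on a class where every known demand can be covered almost optimally. In terms of the number of sets, a constant ratio for SMC always gives expected ratio $O(\ln\ln m)$ for Stochastic SMC, and under the same hypothesis the exponent cannot be lowered.

A lower-order factor remains between the two bounds. Our construction also depends on its particular costs and gives a PTAS rather than an exact algorithm. It remains open whether a similar separation holds under $\mathrm P\ne\mathrm{NP}$, or for a class on which SMC is easy for all cost functions.
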